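\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{De}{\bf Definition}[section]
\newtheorem{lem}{\bf Lemma}[section]
\newtheorem{thm}{\bf Theorem}[section]
\newtheorem{expl}{\bf Example}[section]
\newtheorem{assp}{\bf Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\W}{\mathbb{W}_2}
\newcommand{\Law}{\mathcal{L}^1}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{State-only feedback control with long delays for McKean-Vlasov stochastic differential equations with common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
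Under common noise the conditional law of a McKean-Vlasov equation is random, and a particle that sees only its own past does not observe it. We show that long feedback delays can still be compensated, for autonomous, globally Lipschitz, fully actuated equations in $\R^d$. For each delay we construct a periodic high-gain feedback that uses the particle's own delayed path, a common clock, and private and public random numbers drawn in advance. Of the coefficients it needs only a Lipschitz constant $L$ of the drift. If the diffusion coefficients are bounded, it keeps the solution bounded in mean square, however long the delay. If the coefficients vanish at the origin and the noise grows linearly with slope $\sigma$, it gives mean-square exponential stability for delays up to $cL^{-1}\log(L/\sigma^2)-L^{-1}\log(2d)$, where $c>0$ is absolute. Even with complete delayed information, no control stabilizes the worst such equation once the delay reaches $(4L)^{-1}\log(1+L/\sigma^2)$. Our delay margin is therefore optimal up to an absolute factor as $\sigma\to0$. Two linear examples show that the law still has value. In one, every state-only feedback has a mean-square error of order at least $e^{4L\tau}$ at delay $\tau$, while the law allows $\tau^2e^{2L\tau}$. In the other, linear time-invariant state-only feedback tolerates only delays of order at most $L^{-1}\log\log(L/\sigma^2)$.
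\end{abstract}

\section{Introduction}
A typical member of a large population with mean-field interaction and a shared source of randomness $W^0$ is described by a McKean-Vlasov stochastic differential equation (MV-SDE) with common noise \cite{CD}. With a control $u$ in the drift it reads
\begin{align}\label{sys}
\dd X(t)&=\big(f(X(t),\Law(X(t)))+u(t)\big)\dd t+g(X(t),\Law(X(t)))\dd W_t\nonumber\\
&\quad+g^0(X(t),\Law(X(t)))\dd W^0_t,
\end{align}
where $\Law(X(t))$ is the conditional law of $X(t)$ given the common randomness.

Stabilization of stochastic equations by delay feedback has been developed in \cite{MLH,LM}, among many other works. For MV-SDEs, Wu, Hu, Gao and Yuan \cite{WHGY} used discrete observations of the state and of the law. Chen, Li and Yuan \cite{CLY} treated common noise and dispensed with the law. They proved that $u(t)=-\alpha X(t-\tau)$ makes \eqref{sys} bounded, or exponentially stable, in mean square. Their gain $\alpha$ must exceed a growth constant of the coefficients and satisfy $24\alpha^2\tau^2<1$, so the delay must be short even when the noise is weak. This is a limitation of the feedback itself: it cannot stabilize $\dot x=Lx+u$ when $L\tau\ge1$ \cite{Hayes}.

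Long delays are usually handled by predicting the present state. See \cite{MO} for linear systems, \cite{KK} for Lipschitz systems and \cite{ZX,XZ} for linear It\^o systems. A predictor for \eqref{sys} needs the conditional law, which is random and cannot be computed in advance. The decentralized predictors of Zhu and Fridman \cite{ZF} use local information only and allow long delays, but they require weak coupling. Bayraktar and Kara \cite{BK} study mean-field control with decentralized observations in discrete time and over a finite horizon. To our knowledge, it has not been known whether a Lipschitz population with strong coupling can be stabilized through a long delay when no member observes the others.

The aim of this paper is to answer this question and to measure what is lost by not observing the law. The coefficients are autonomous and globally Lipschitz, and the size of the control is not restricted. Each particle observes its own path exactly, with delay $\tau$. The particles share a clock and a table of random numbers drawn in advance. The main results are as follows.
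\begin{itemize}
\item For every delay, one state-only feedback makes \eqref{sys} bounded in mean square for all $L$-Lipschitz drifts and all bounded diffusion coefficients (Theorem \ref{main}). It also works for the $N$-particle system, uniformly in large $N$ (Theorem \ref{part}).
\item For coefficients that vanish at the origin, with noise of slope $\sigma$, the feedback gives exponential stability up to delays of order $L^{-1}\log(L/\sigma^2)$ as $\sigma\to0$. In this limit, knowledge of the coefficients, the delayed law and the delayed noises improves the worst-case delay margin by at most an absolute factor (Theorems \ref{stab} and \ref{margin}).
\item Some loss is unavoidable. For a linear equation with additive noise, every state-only feedback, even a nonlinear or randomized one, at least doubles the exponential rate at which the long-run mean square grows with $\tau$ (Theorem \ref{double}). For another linear equation, linear time-invariant state-only feedback has at most a doubly logarithmic margin (Example \ref{lti}).
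\end{itemize}

The feedback alternates between two kinds of rapid oscillation, or dither. When the particles dither independently, the law does not oscillate. Each particle then measures how its drift responds to its own position, and prediction with this slope brings the particles together. When they dither in unison, each measures how its drift responds to a shift of the whole group. Prediction with this second slope brings the group to the origin. The main difficulty is that the particles must use the same amplitude although none of them knows the size of the population's state. Lemma \ref{cycle} resolves it.

Several ingredients are classical. These are the smoothing of a nonlinearity by dither \cite{ZS}, the estimation of slopes by correlation and Gaussian smoothing \cite{KW,NS}, and the alternation of probing and control \cite{Miller}. Time-varying feedback for decentralized and simultaneous stabilization goes back to \cite{AM,KPT}, and shifted grids are familiar from \cite{HM}. The limits of feedback for unknown nonlinearities are surveyed by Guo \cite{Guo}. The sampled-data impossibility theorem there assumes a zero-order hold, which excludes dither.

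Section 2 fixes the notation. Section 3 defines the feedback, proves well-posedness and analyses one round of its operation. Section 4 treats boundedness, Section 5 treats stabilization, and Section 6 concludes.

\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm of a vector or matrix and $\|\cdot\|_{\rm op}$ for the operator norm. For $a\ge0$, $\pi_a$ is the projection of $\R^d$ onto the ball $\{|x|\le a\}$. It is $1$-Lipschitz, and $|x-\pi_ax|\le|x|^2/a$ if $a>0$. The Wasserstein distance on $\mathcal P_2(\R^d)$ is $\W$.

As in \cite{CD,CLY}, $(\Omega,\F,(\F_t),\PP)$ is the completed product of two filtered spaces $(\Omega^i,\F^i,(\F^i_t),\PP^i)$, $i=0,1$. They carry the $d$-dimensional Brownian motions $W^0$ and $W$, respectively. Expectation under $\PP^1$ is $\E^1$, and $\Law(U)$ is the law of $U(\omega^0,\cdot)$. Put
$$\|U\|=(\E^1|U|^2)^{1/2},\qquad \|U\|_\Omega=(\E|U|^2)^{1/2}.$$
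Thus $\|U\|$ is a function of $\omega^0$, and $\W(\Law(U),\Law(\tilde U))\le\|U-\tilde U\|$.

Each $\Omega^i$ also carries countably many independent standard Gaussian vectors in $\R^d$, all $\F^i_0$-measurable. We call those on $\Omega^0$ the \emph{public} random numbers and those on $\Omega^1$ the \emph{private} ones. The initial value $X(0)$ is square integrable and $\mathcal G^0\otimes\mathcal G^1$-measurable, where $\mathcal G^i\subset\F^i_0$ is independent of the random numbers.

\begin{De}\rm
A \emph{delayed control} is a progressively measurable process $u$ such that, for all $t$, $\E\int_0^t|u|^2\dd s<\infty$ and $u(t)$ is $\F_{(t-\tau)^+}$-measurable. It is a \emph{state-only feedback} if $u(t)$ is a measurable function of $t$, the path $(X(s))_{s\le(t-\tau)^+}$ and the random numbers.
\end{De}

\begin{assp}\label{A1}\rm
The coefficients $g,g^0:\R^d\times\mathcal P_2(\R^d)\to\R^{d\times d}$ are Lipschitz. There are constants $L>0$ and $\sigma,b\ge0$ such that, for all $x,y,\mu,\nu$,
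\begin{gather*}
|f(x,\mu)-f(y,\nu)|\le L\big(|x-y|+\W(\mu,\nu)\big),\qquad |f(0,\delta_0)|\le b,\\
\big(|g(x,\mu)|^2+|g^0(x,\mu)|^2\big)^{1/2}\le\sigma\big(|x|+\W(\mu,\delta_0)\big)+b.
\end{gather*}
\end{assp}
This is the hypothesis of \cite{CLY}, with the constants of the drift and the noise kept apart. Under it, for a given progressively measurable, locally square integrable input $u$, equation \eqref{sys} has a unique solution, and $\E\sup_{s\le t}|X(s)|^2<\infty$ for all $t$. For $u=0$ this is \cite[Vol.~II, Proposition 2.8]{CD}. The same contraction argument covers any such $u$, because the input cancels in differences.

\section{The feedback and its well-posedness}
Fix a desired decay rate $\gamma>0$ and set
$$\Gamma=2d\,e^{(L+\gamma)\tau}.$$
We write $p\lesssim q$ if $p\le\Gamma^Cq$ for an absolute constant $C$. Replacing $X(t)$ by $X(\tau t)$ changes $L,\gamma,\sigma^2,b^2,u$ into $L\tau,\gamma\tau,\sigma^2\tau,(\tau+\tau^2)b^2,\tau u$. We therefore take $\tau=1$ in the construction and its analysis.

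Let $\theta\ge2$ be an integer, to be chosen in Section 4, and put
$$n=\theta^{32},\qquad\lambda=n^{1/4},\qquad T=4+1/n.$$
The constants in $\lesssim$ will not depend on $\theta$. The controller adds a signal $Z$ of its own to the state and works with $Y=X-Z$. Time is divided into \emph{rounds} of length $T$. A \emph{pair} consists of a private round followed by a public round, and a \emph{cycle} consists of four pairs.

\medskip\noindent\emph{The amplitude.} At the start of a pair, let $r$ be the maximum of $|Y|$ from the start of the current cycle up to that moment. The first two pairs of a cycle use the grid $\mathbb A_0$ and the last two use $\mathbb A_1$, where
$$\mathbb A_0=\{\theta^{6k}:k\in\mathbb Z\},\qquad\mathbb A_1=\{\theta^{6k+3}:k\in\mathbb Z\},\qquad\mathbb A=\{0\}\cup\mathbb A_0\cup\mathbb A_1.$$
The amplitude $\rho$ for both rounds of the pair is the least grid point that is at least $\theta r$, with $\rho=0$ if $r=0$. Hence
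\begin{equation}\label{rho}
\theta r\le\rho\le\theta^7r.
\end{equation}

\noindent\emph{The dither.} Measure time from the start of the round. There are two \emph{windows}, $[1,1+1/n]$ and $[3,4]$, and each has its own unused random numbers. In a private round these are private vectors $\xi_1,\dots,\xi_{n-1}$. In a public round they are public vectors $\xi^a_1,\dots,\xi^a_{n-1}$ for every $a\in\mathbb A$, and the particle takes $\xi_j=\xi_j^\rho$. Put $\xi_0=\xi_n=0$. A window $[t_0,t_0+h]$ is cut into $n$ slots, on which
$$\zeta\Big(t_0+\frac{h(j+v)}n\Big)=\xi_j\cos\frac{\pi v}2+\xi_{j+1}\sin\frac{\pi v}2,\qquad0\le v\le1,\quad0\le j<n.$$
Except in the first and last slots, $\zeta(t)$ is standard Gaussian. Let $Z=\rho\zeta$ in the windows and $Z=0$ elsewhere.

\medskip\noindent\emph{The control.} From the first window the particle computes
$$\hat c=n\int_1^{1+1/n}\dd Y(t),\qquad\hat B=n\int_1^{1+1/n}\dd Y(t)\,(\pi_\lambda\zeta(t))\tr .$$
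The second integral is defined pathwise by integration by parts. Let $\hat A$ be the Euclidean projection of $\hat B/\rho$ onto the convex set $\{\|A\|_{\rm op}\le2L\}$, with $\hat A=0$ if $\rho=0$. Define
\begin{equation}\label{fb}
\hat p=Y(1)+e^{\hat A}\pi_\rho\big(Y(3)-Y(1)\big),\qquad
u(t)=\dot Z(t)-\hat c\,\one_{[3,4)}(t)-n\hat p\,\one_{[4,T)}(t).
\end{equation}
So the short window measures the average drift and its slope. In the long window the average drift is cancelled and the motion is nearly linear. The final pulse subtracts the predicted position.

\begin{thm}\label{wp}
Under Assumption \ref{A1}, rule \eqref{fb} is a state-only feedback. The controlled system has a unique global solution, and $\E\sup_{s\le t}(|X(s)|^2+|Y(s)|^2)<\infty$ for all $t$.
\end{thm}
\noindent{\bf Proof.} The amplitude depends on the path up to time $0$ of the round and is not used before time $1$. The vector $\hat c$ depends on the path up to $1+1/n$ and is first used at time $3$. The vector $\hat p$ depends on the path up to $3$ and is first used at time $4$. Thus the delay is respected. We solve \eqref{sys} successively on $[0,3]$, $[3,4]$ and $[4,T]$, each time with an input that is already determined. The input is square integrable, by \eqref{rho}, the independence of $\rho$ from the unused random numbers, and the bound $\|e^{\hat A}\|_{\rm op}\le e^{2L}$. Induction over the rounds completes the proof.\qed

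\medskip
We next compare a round with a noiseless, averaged round. Move the constant $f(0,\delta_0)$ into the disturbance
$$\mathcal N(t)=f(0,\delta_0)t+\int_0^tg\,\dd W+\int_0^tg^0\dd W^0,$$
and from now on, in the analysis of \eqref{fb}, write $f$ for $f-f(0,\delta_0)$. Let $V$ be the state at the start of the round. Fix $\omega^0$, so that $V$ and $\rho$ are square integrable variables on $\Omega^1$.

Let $(\eta_a)_{a\in\mathbb A}$ be independent standard Gaussian vectors on an auxiliary space with expectation $\mathbf E$. For $U\in\mathbb H:=L^2(\Omega^1;\R^d)$ define
$$M(U)=\begin{cases}\E^1[\mathsf N(U,\rho^2I)]&\text{in a private round},\\ \Law(U+\rho\eta_\rho)&\text{in a public round}.\end{cases}$$
The first measure is a mixture of normal laws. The second depends on $(\eta_a)$. For $x\in\R^d$ and $a\in\mathbb A$ put
$$F(x,a,U)=\mathbf E f(x+a\eta_a,M(U)),\qquad B(x,a,U)=\mathbf E\big[f(x+a\eta_a,M(U))\,\eta_a\tr\big].$$
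Let $A(x,a,U)=B(x,a,U)/a$ for $a>0$, and $A(x,0,U)=0$.

\begin{lem}\label{field}
Let Assumption \ref{A1} hold. When $(x,U)$ is replaced by $(\tilde x,\tilde U)$, each of $F$ and $B$ changes by at most $L(|x-\tilde x|+\|U-\tilde U\|)$. Moreover
$$|F(x,a,U)-F(x,0,U)|\le L\sqrt d\,a,\qquad\|A(x,a,U)\|_{\rm op}\le2L.$$
For $a>0$, the matrix $A(x,a,U)$ is the derivative at $v=0$ of
\begin{equation}\label{der}
v\mapsto\begin{cases}F(x+v,a,U)&\text{in a private round},\\F(x+v,a,U+v\one_{\{\rho=a\}})&\text{in a public round}.\end{cases}
\end{equation}
\end{lem}
\noindent{\bf Proof.} We have $\W(M(U),M(\tilde U))\le\|U-\tilde U\|$. The Lipschitz bounds follow from this and Bessel's inequality $|\mathbf E[\psi\eta_a\tr]|^2\le\mathbf E|\psi|^2$. The comparison with $a=0$ follows from $\mathbf E|\eta_a|\le\sqrt d$.

In both cases the map \eqref{der} has the form $v\mapsto\mathbf E\psi(v+a\eta_a)$, where $\psi$ is a $2L$-Lipschitz function independent of $\eta_a$. In a private round $\psi(v)=f(x+v,M(U))$. In a public round
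$$\psi(v)=f\big(x+v,\Law(U+v\one_{\{\rho=a\}}+\rho\eta_\rho\one_{\{\rho\ne a\}})\big).$$
Differentiating the Gaussian density gives the derivative $a^{-1}\mathbf E[\psi(a\eta_a)\eta_a\tr]=A(x,a,U)$. As the derivative of a $2L$-Lipschitz map, it has operator norm at most $2L$.\qed

\medskip
The averaged population path $\bar Y$ starts from $V$ and solves the following equations in $\mathbb H$, whose right sides are Lipschitz:
$$\dot{\bar Y}=f(\bar Y,\Law(\bar Y))\ \text{ on }[0,3],\qquad\dot{\bar Y}=F(\bar Y,\rho,\bar Y)-F(\bar Y(1),\rho,\bar Y(1))\ \text{ on }[3,4].$$
A test particle with initial position $x$ and amplitude $a$ follows the path $y=y^{x,a}$ given by $y(0)=x$ and
$$\dot y(t)=\begin{cases}f(y(t),\Law(\bar Y(t))),&0<t<3,\\F(y(t),a,\bar Y(t))-F(y(1),a,\bar Y(1)),&3<t<4,\\-np,&4<t<T,\end{cases}$$
where $p=y(1)+e^{A(y(1),a,\bar Y(1))}\pi_a(y(3)-y(1))$. By uniqueness $\bar Y=y^{V,\rho}$ on $[0,4]$, and we extend $\bar Y$ to $[0,T]$ by this formula. Write $|y|_\infty=\sup_{[0,T]}|y|$.

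\begin{lem}\label{ideal}
Let Assumption \ref{A1} hold and put $m=|x|+\|V\|$. In every round,
\begin{equation}\label{crude}
|y^{x,a}|_\infty\lesssim m,\qquad|y^{x,a}-y^{\tilde x,a}|_\infty\lesssim|x-\tilde x|,\qquad|y^{x,a}-y^{x,0}|_\infty\lesssim a.
\end{equation}
For $a>0$, a private round satisfies
\begin{equation}\label{priv}
|y^{x,a}(T)-y^{0,a}(T)|\lesssim m^2/a,
\end{equation}
and a public round satisfies
\begin{equation}\label{pub}
|y^{x,a}(T)|\lesssim m^2/a+\sup_{t\le T}\big\|\bar Y(t)-y^{x,a}(t)\one_{\{\rho=a\}}\big\|.
\end{equation}
\end{lem}
\noindent{\bf Proof.} On $[3,4]$ we have $|\dot y|\le L(|y-y(1)|+\|\bar Y-\bar Y(1)\|)$, whatever the amplitudes are. Gronwall's inequality and Lemma \ref{field} give first $\|\bar Y(t)\|\lesssim\|V\|$ on $[0,4]$ and then \eqref{crude} on $[0,4]$. For matrices of operator norm at most $2L$,
\begin{equation}\label{exp}
|e^A\pi_aw|\le e^{2L}(|w|\wedge a),\qquad|e^A\pi_aw-e^{\tilde A}\pi_a\tilde w|\le e^{2L}\big(|w-\tilde w|+a|A-\tilde A|\big).
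\end{equation}
Together with the Lipschitz bound for $B$, this extends \eqref{crude} to $[0,T]$.

Now let $a>0$, $A_0=A(0,a,0)$ and $w=y-y(1)$. By Lemma \ref{field},
\begin{equation}\label{slope}
|A(v,a,U)-A_0|\le L(|v|+\|U\|)/a.
\end{equation}
Hence $|p-y(1)-e^{A_0}w(3)|\lesssim m^2/a$. Suppose that a function $c(t)$ and a number $\delta$ satisfy
$$|F(y(t),a,\bar Y(t))-c(t)-A_0y(t)|\le\delta,\qquad0\le t\le4.$$
Then $|\dot w-A_0w-c(t)+c(1)|\le2\delta$ on $[3,4]$. Since $y(T)=y(4)-p$, variation of constants gives
\begin{equation}\label{voc}
\Big|y(T)-\int_3^4e^{A_0(4-t)}(c(t)-c(1))\dd t\Big|\lesssim\delta+m^2/a.
\end{equation}

In a private round, \eqref{der} and \eqref{slope} allow $c(t)=F(0,a,\bar Y(t))$ with $\delta\lesssim m^2/a$. The integral in \eqref{voc} then does not depend on $x$, which proves \eqref{priv}.

In a public round, $v\mapsto F(v,a,v\one_{\{\rho=a\}})$ has derivative $A(v,a,v\one_{\{\rho=a\}})$. Therefore
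$$|F(v,a,v\one_{\{\rho=a\}})-F(0,a,0)-A_0v|\le2L|v|^2/a.$$
Take $v=y(t)$ and use the Lipschitz bound in $U$. This allows the constant function $c=F(0,a,0)$, with $\delta$ bounded as in the right side of \eqref{pub}. The integral in \eqref{voc} vanishes, and \eqref{pub} follows.\qed

\begin{thm}\label{approx}
Let Assumption \ref{A1} hold with $\sigma\le1/n$. In each round, the error $e=\sup_{[0,T]}|Y-\bar Y|$ satisfies
$$\|e\|_\Omega\lesssim n^{-1/4}Q,\qquad Q:=\|V\|_\Omega+\|\rho\|_\Omega+nb.$$
\end{thm}
\noindent{\bf Proof.} The map $\mathsf f(U)=f(U,\Law(U))$ is $2L$-Lipschitz for $\|\cdot\|_\Omega$ and vanishes at $0$. We have
$$\dd Y=\big(\mathsf f(Y+Z)+u-\dot Z\big)\dd t+\dd\mathcal N,\qquad\|Z(t)\|_\Omega\le\sqrt d\,\|\rho\|_\Omega.$$

\emph{Step 1: a priori bounds.} On $[0,3]$, It\^o's formula for $|Y|^2$ and Gronwall's inequality give $\|X(t)\|_\Omega\lesssim Q$. As $\sigma\le1/n$ and $b\le Q/n$, the coefficients of $\mathcal N$ have norm $\lesssim Q/n$ there. It follows that $\|\hat c\|_\Omega+\|\hat p\|_\Omega\lesssim Q$, so $\int_0^t(u-\dot Z)\dd s$ has norm $\lesssim Q$ for all $t\le T$. Apply the same argument to $Y$ minus this integral. On all of $[0,T]$ we obtain $\|X(t)\|_\Omega\lesssim Q$, and the coefficients of $\mathcal N$ have norm $\lesssim Q/n$. By Doob's inequality, $\|\sup_{[0,T]}|\mathcal N|\|_\Omega\lesssim Q/n$.

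Within $[0,3]$, the dither acts only for a time $1/n$. Gronwall's inequality therefore gives
\begin{equation}\label{free}
\Big\|\sup_{[0,3]}|Y-\bar Y|\Big\|_\Omega\lesssim Q/n,\qquad\sup_{1\le t\le1+1/n}\|Y(t)-\bar Y(1)\|_\Omega\lesssim Q/n.
\end{equation}

\emph{Step 2: averaging.} Consider a window $[t_0,t_0+h]$. Let $U(t)=\bar Y(1)$ in the first window and $U(t)=\bar Y(t)$ in the second. Let $\mathcal H$ be generated by $\mathcal G^0,\mathcal G^1,W,W^0$ and all random numbers except those of this window. Then $U$ and $\rho$ are $\mathcal H$-measurable. Put
$$D(t)=\mathsf f(U(t)+Z(t))-F(U(t),\rho,U(t)),$$
so that $\|D(t)\|_\Omega\lesssim Q$.

Let $t$ lie outside the first and last slots. In a private round $\Law(U(t)+Z(t))=M(U(t))$. In a public round this law is $M(U(t))$ with each $\eta_a$ replaced by the interpolation of the vectors $\xi_j^a$ at time $t$. In both cases $\E[D(t)\mid\mathcal H]=0$. Given $\mathcal H$, the process $D$ on slot $j$ depends only on the random numbers with indices $j$ and $j+1$. Its integrals over the even inner slots are thus conditionally independent and centred, and so are those over the odd inner slots.

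The integral of $|D|$ over one slot has norm $\lesssim hQ/n$. The largest of these $n$ integrals has norm $\lesssim hQ/\sqrt n$, which covers the two end slots and any incomplete slot. Doob's inequality for the even and the odd sums now yields
\begin{equation}\label{avg}
\Big\|\sup_{t_0\le t\le t_0+h}\Big|\int_{t_0}^tD\,\dd s\Big|\Big\|_\Omega\lesssim hQ/\sqrt n.
\end{equation}
The same bound, with an extra factor $\lambda$, holds for
$$\mathsf f(U+Z)(\pi_\lambda\zeta)\tr-B_\lambda(U,\rho,U),$$
where $B_\lambda$ is defined like $B$ with the factor $\eta_a\tr$ replaced by $(\pi_\lambda\eta_a)\tr$. Since $|\eta_a-\pi_\lambda\eta_a|\le|\eta_a|^2/\lambda$, the Cauchy-Schwarz inequality gives $\|(B_\lambda-B)(U,\rho,U)\|_\Omega\lesssim Q/\lambda$.

\emph{Step 3: the measured quantities.} By It\^o's isometry, $\mathcal N$ contributes $\lesssim Q/\sqrt n$ to $\hat c$ and $\lesssim\lambda Q/\sqrt n$ to $\hat B$. Combining this with \eqref{free} and Step 2, we get
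\begin{align*}
\|\hat c-F(\bar Y(1),\rho,\bar Y(1))\|_\Omega&\lesssim Q/\sqrt n,\\
\|\hat B-B(\bar Y(1),\rho,\bar Y(1))\|_\Omega&\lesssim\lambda Q/\sqrt n+Q/\lambda\lesssim n^{-1/4}Q.
\end{align*}
The projection defining $\hat A$ is a contraction and fixes $A(\bar Y(1),\rho,\bar Y(1))$. Hence $\rho|\hat A-A|\le|\hat B-B|$ at this argument. By \eqref{exp} and \eqref{free}, $\|\hat p-p\|_\Omega\lesssim n^{-1/4}Q$, where $p$ is the pulse of $y^{V,\rho}$.

\emph{Step 4: the rest of the round.} On $[3,4]$,
$$\dd(Y-\bar Y)=\big(\mathsf f(Y+Z)-\mathsf f(\bar Y+Z)+D+F(\bar Y(1),\rho,\bar Y(1))-\hat c\big)\dd t+\dd\mathcal N.$$
Gronwall's inequality, \eqref{avg} and Step 3 give $\|\sup_{[3,4]}|Y-\bar Y|\|_\Omega\lesssim Q/\sqrt n$. On $[4,T]$ the two pulses differ in total by $\hat p-p$, while the drift and the noise contribute $\lesssim Q/n$. The assertion follows.\qed

\section{Boundedness control}
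The following estimate is the main result of the paper. It is stated for a general delay.

\begin{thm}\label{main}
There is an absolute constant $C_*$ with the following property. Let $d\ge1$, let $L,\tau,\gamma>0$, and put $\Gamma=2de^{(L+\gamma)\tau}$. There is a periodic state-only feedback, depending only on $d,L,\tau,\gamma$, such that for all coefficients satisfying Assumption \ref{A1} with
\begin{equation}\label{small}
\sigma^2\tau\le\Gamma^{-C_*},
\end{equation}
all initial values and all $t\ge0$,
\begin{equation}\label{est}
\E\sup_{t\le s\le t+\tau}\big(|X(s)|^2+\tau^2|u(s)|^2\big)\le\Gamma^{C_*}\Big(e^{-\gamma t}\,\E|X(0)|^2+(\tau+\tau^2)b^2\Big).
\end{equation}
In particular, if $g$ and $g^0$ are bounded, then $\sup_{t\ge0}\E|X(t)|^2<\infty$ with no restriction on $\tau$.
\end{thm}

We first analyse one cycle, with $\tau=1$. Let $V_0$ be the state at its start and $V_j$ the state after round $j$. Attach the index $j$ to $\bar Y$, $y^{x,a}$ and $e$ in that round, and let $Y_j^*$ be the maximum of $|Y|$ over it. Put $Y^*=\max_jY_j^*$ and $\mathcal E=\sum_{j=1}^8\|e_j\|$. By \eqref{crude},
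\begin{equation}\label{growth}
\|Y_j^*\|\lesssim\|V_{j-1}\|+\|e_j\|,\qquad\text{and hence}\qquad\|Y^*\|\lesssim\|V_0\|+\mathcal E.
\end{equation}
These bounds do not involve $\theta$. A round in which the particles disagree about the amplitude therefore does limited harm, however large the dither is.

\begin{lem}\label{cycle}
Under Assumption \ref{A1}, for $\PP^0$-almost every $\omega^0$,
$$\|V_8\|\lesssim\theta^{-1/2}\|V_0\|+\theta^{1/2}\mathcal E.$$
\end{lem}
\noindent{\bf Proof.} Fix $\omega^0$. Put $S=\|V_0\|+\theta\mathcal E$ and $\eps=S/\theta$. Then $\|e_j\|\le\eps$ and $\|Y^*\|\lesssim S$. We may assume $S>0$, and we must prove $\|V_8\|\lesssim S/\sqrt\theta$.

The open interval $(S/\theta,\theta^2S)$ contains at most one point of $\mathbb A_0\cup\mathbb A_1$, so one of the two grids misses it. Renumber the four rounds that use this grid as $1,\dots,4$, with initial state $V_0$. By \eqref{growth}, it suffices to prove $\|V_4\|\lesssim S/\sqrt\theta$.

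Let $R$ be the least point of this grid with $R\ge\theta^2S$. Using the amplitude $\rho$ of rounds 1 and 2, divide $\Omega^1$ into
$$P=\{\rho<R\},\qquad E=\{\rho=R\},\qquad G=\{\rho>R\}.$$
On $P$ we have $|V_0|\le r\le\rho\le\eps$. On $G$ we have $\theta r>R$, so $r>\theta S$. Chebyshev's inequality gives $S\,\PP^1(G)^{1/2}\le\|r\|/\theta\lesssim\eps$.

\emph{Step 1: the private round gathers $E$ and shrinks $G$.} On $E\cup G$ we have $\rho\ge\theta(|V_0|\vee S)$. Thus \eqref{priv} gives
$$|V_1-y_1^{0,\rho}(T)|\lesssim e_1+(|V_0|+S)/\theta\quad\text{on }E\cup G.$$
By \eqref{crude}, $|y_1^{0,a}(T)|\lesssim S$ for every $a$. With $x_*=y_1^{0,R}(T)$ we obtain
\begin{equation}\label{gather}
|x_*|\lesssim S,\qquad\|(V_1-x_*)\one_E\|+\|V_1\one_G\|\lesssim\eps.
\end{equation}

\emph{Step 2: the public round succeeds unless $P$ moves.} Let $y=y_2^{x_*,R}$. By \eqref{crude}, $|\bar Y_2-y|\lesssim|V_1-x_*|$ on $E$ and $|\bar Y_2|\lesssim|V_1|+S$ on $G$. On $P$ we use $|\bar Y_2|\le Y_2^*+e_2$. Together with \eqref{gather}, these bounds give
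$$\sup_{t\le T}\|\bar Y_2(t)-y(t)\one_E\|\lesssim\eps+\|Y_2^*\one_P\|.$$
Since $S^2/R\le\eps$, \eqref{pub} gives the same bound for $|y(T)|$. Therefore
\begin{equation}\label{unless}
\|V_2\|\lesssim\eps+\|Y_2^*\one_P\|.
\end{equation}

\emph{Step 3: $P$ moves as one cluster.} Put $z=y_1^{0,0}(T)$ and $\beta=|y_2^{z,0}|_\infty$. These do not depend on $\omega^1$, and $\beta\lesssim S$. On $P$, the last two bounds in \eqref{crude} give first $|V_1-z|\lesssim\eps+e_1$ and then $|Y_2^*-\beta|\lesssim\eps+e_1+e_2$. With \eqref{unless}, this yields
\begin{equation}\label{cluster}
\|(Y_2^*-\beta)\one_P\|\lesssim\eps,\qquad\|V_2\|\lesssim\eps+\beta\,\PP^1(P)^{1/2}.
\end{equation}

\emph{Step 4: if $P$ moves, most of it joins the next pair.} Let $r',\rho',P'$ be the corresponding objects for rounds 3 and 4, and put $q=\PP^1(P')^{1/2}$. Steps 1--3 apply to this pair as well and give $\|V_4\|\lesssim\eps+Sq$. By \eqref{growth} and \eqref{cluster}, we also have $\|V_4\|\lesssim\eps+\beta$.

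The two pairs use the same grid, and $r'\ge r\vee Y_2^*$. Hence $P'\subset P$, and $Y_2^*\le\eps$ on $P'$. The first bound in \eqref{cluster} now gives $\beta q\lesssim\eps$. Consequently
$$\|V_4\|\lesssim\eps+\min(\beta,Sq)\le\eps+\sqrt{S\beta q}\lesssim S/\sqrt\theta.$$
This proves the lemma.\qed

\medskip
\noindent{\bf Proof of Theorem \ref{main}.} Take $\tau=1$ and suppose $\sigma\le1/n$. Recall that $n^{-1/4}=\theta^{-8}$. Theorem \ref{approx}, \eqref{rho} and \eqref{growth} give
$$\|\mathcal E\|_\Omega\lesssim\theta^{-1}\|Y^*\|_\Omega+nb\lesssim\theta^{-1}\big(\|V_0\|_\Omega+\|\mathcal E\|_\Omega\big)+nb.$$
All terms are finite by Theorem \ref{wp}. If $\theta$ exceeds a suitable absolute power of $\Gamma$, we can absorb $\|\mathcal E\|_\Omega$ and obtain $\|\mathcal E\|_\Omega\lesssim\|V_0\|_\Omega/\theta+nb$. Lemma \ref{cycle} then gives
$$\|V_8\|_\Omega\lesssim\theta^{-1/2}\|V_0\|_\Omega+\theta^{1/2}nb.$$
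Choose $\theta=\lceil\Gamma^{C_1}\rceil$ with $C_1$ a large absolute constant. Then, for an absolute $C_2$,
$$\|V_8\|_\Omega\le\Gamma^{-20}\|V_0\|_\Omega+\Gamma^{C_2}b.$$
A cycle has length $8T\le40$, and $\Gamma^{-20}\le\frac12e^{-20\gamma}$. Iterating, at the starting time $t_k$ of any cycle we have
$$\|X(t_k)\|_\Omega\le e^{-\gamma t_k/2}\|X(0)\|_\Omega+2\Gamma^{C_2}b.$$
Now $\theta$ and $n$ are bounded by absolute powers of $\Gamma$. By \eqref{rho}, \eqref{fb} and \eqref{growth}, the suprema of $|X|$ and $|u|$ over that cycle have norm $\lesssim\|X(t_k)\|_\Omega+b$. For $C_*$ large enough, \eqref{small} implies $\sigma\le1/n$, and \eqref{est} follows. Scaling gives the result for general $\tau$. If $g$ and $g^0$ are bounded, Assumption \ref{A1} holds with $\sigma=0$.\qed

\medskip
The same feedback controls the particle system
\begin{equation}\label{ps}
\dd X^i=\big(f(X^i,\mu^N)+u^i\big)\dd t+g(X^i,\mu^N)\dd W^i+g^0(X^i,\mu^N)\dd W^0,\qquad\mu^N=\frac1N\sum_{j=1}^N\delta_{X^j}.
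\end{equation}
Here the particles have independent Brownian motions and independent private random numbers. The initial values are square integrable and jointly independent of the Brownian motions and the random numbers.

\begin{thm}\label{part}
Let Assumption \ref{A1} and \eqref{small} hold, and let $N\ge\Gamma^{C_*}$. Suppose that every particle in \eqref{ps} applies the feedback of Theorem \ref{main} to its own path. Then, after an absolute increase of $C_*$, \eqref{est} holds with each expectation averaged over $i=1,\dots,N$.
\end{thm}
\noindent{\bf Proof.} Replace $(\Omega^1,\PP^1)$ by the uniform distribution on $\{1,\dots,N\}$, and let $\omega^0$ stand for all the randomness. Then $\Law$ is the empirical measure. For private rounds define
$$M(U)=\frac1N\sum_j\delta_{U^j+\rho^j\tilde\eta^j},$$
where the $\tilde\eta^j$ are further independent standard Gaussian vectors, also integrated by $\mathbf E$. This measure is $1$-Lipschitz in $U$ and independent of $(\eta_a)$. Hence Lemmas \ref{field}, \ref{ideal} and \ref{cycle} hold with the same proofs.

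In Theorem \ref{approx}, only the centring in Step 2 changes, and only in private rounds. The measure felt by particle $i$ is $M(U)$ with $\tilde\eta^i$ replaced by its own dither $\eta_{\rho^i}$. This moves the measure by at most $\rho^i|\eta_{\rho^i}-\tilde\eta^i|/\sqrt N$ in $\W$. The conditional means of the two integrands in Step 2 therefore have norms $\lesssim Q/\sqrt N$ and $\lesssim\lambda Q/\sqrt N$. For $N\ge n$ these terms fit within the bounds of that step. The proof of Theorem \ref{main} now applies.\qed

\medskip
For bounded noise, the long-run bound in \eqref{est} grows exponentially in $\tau$. The next theorem shows that the exponent of a state-only feedback can be forced to be twice the one available with the law. Take $d=2$ and
\begin{equation}\label{ex2}
\begin{aligned}
\dd X_1&=(LX_1+L\,\E^1X_2+u_1)\dd t+\dd W_1+\dd W_1^0,\\
\dd X_2&=(LX_2+u_2)\dd t+\dd W_2+\dd W_2^0,
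\end{aligned}
\end{equation}
where subscripts denote coordinates. Assumption \ref{A1} holds with $\sigma=0$ and $b=2$.

\begin{thm}\label{double}
Let $L\tau\ge1$. For system \eqref{ex2}, a delayed control that uses $X$ and $\E^1X$ achieves
$$\lim_{t\to\infty}\E|X(t)|^2\le\frac{4+L^2\tau^2}{L}\,e^{2L\tau},$$
whereas every state-only feedback has
$$\limsup_{t\to\infty}\E|X(t)|^2\ge\frac{1}{2e^4L}\,e^{4L\tau}.$$
\end{thm}
\noindent{\bf Proof.} Put $\bar X=\E^1X$ and $H=L\left(\begin{smallmatrix}1&1\\0&1\end{smallmatrix}\right)$. Use the predictor control
$$u(t)=-(H+LI)\,\E[\bar X(t)\mid\F_{(t-\tau)^+}]-2L\,\E[X(t)-\bar X(t)\mid\F_{(t-\tau)^+}].$$
At lags $v\le\tau$, the responses of $\bar X$ to $\dd W^0$ and of $X-\bar X$ to $\dd W$ are $e^{Hv}$ and $e^{Lv}I$. Afterwards both decay like $e^{-L(v-\tau)}$. Since $|e^{Hv}|^2+|e^{Lv}I|^2=(4+L^2v^2)e^{2Lv}$, It\^o's isometry gives the first claim.

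Now take any state-only feedback, and suppose $\E|X(t)|^2\le m$ for $t\ge t_0$. Define deterministic kernels $K_1,K_2,K_3$ by requiring, for all $\phi\in L^2(0,t)$, that $\int_0^te^{L(t-v)}K_i(t,v)\phi(v)\dd v$ equal
$$\E\Big[X_1(t)\int_0^t\phi\,\dd W_1\Big],\qquad\E\Big[X_2(t)\int_0^t\phi\,\dd W_2^0\Big],\qquad\E\Big[X_1(t)\int_0^t\phi\,\dd(W_2^0-W_2)\Big]$$
for $i=1,2,3$, respectively. Bessel's inequality gives
\begin{equation}\label{bessel}
\int_0^te^{2L(t-v)}\big(K_1^2+K_2^2+\tfrac12K_3^2\big)(t,v)\,\dd v\le m,\qquad t\ge t_0.
\end{equation}

We identify a part of the noise that the feedback cannot react to for a time $2\tau$. Fix $t\ge2\tau$, let $s=t-2\tau$ and $\phi\in L^2(s,t)$, and put
$$\Phi(r)=\int_s^re^{L(r-v)}\phi(v)\dd v,\qquad\Upsilon=\int_s^t\phi\,\dd(W_2^0-W_2)-L\int_s^t\Phi\,\dd W_1.$$
Let $\tilde X$ solve \eqref{ex2} with $u=0$ and $\tilde X(s)=0$. Then $\E[\Upsilon\,\E^1\tilde X_2(r)]=\Phi(r)$. So $\Upsilon$ is uncorrelated with the increments of both processes that drive $\tilde X$, namely $L\int\E^1\tilde X_2\,\dd r+W_1+W_1^0$ and $W_2+W_2^0$. The pair $(\Upsilon,\tilde X)$ is Gaussian and independent of $\F_s$. Hence $\Upsilon$ is independent of $\F_s\vee\sigma(\tilde X(r):r\le s+\tau)$.

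On $[s,s+\tau]$ the control is $\F_s$-measurable, and so is $X-\tilde X$. A state-only feedback is therefore measurable with respect to the above $\sigma$-field up to time $t=s+2\tau$. Thus $\E[u(r)\Upsilon]=0$ for $r\le t$, and the first equation of \eqref{ex2} gives
$$\E[X_1(t)\Upsilon]=L\int_s^te^{L(t-r)}\big(\E[\bar X_2(r)\Upsilon]-\Phi(r)\big)\dd r.$$
Here $\E[\bar X_2(r)\Upsilon]=\E[X_2(r)\int_s^r\phi\,\dd W_2^0]$. Write both sides in terms of the kernels. Since $\phi$ is arbitrary, for almost every $\ell\in(0,2\tau)$,
\begin{equation}\label{ident}
K_3(t,t-\ell)=L\int_0^\ell\big(K_1(t,t-w)+K_2(t-\ell+w,t-\ell)-1\big)\dd w.
\end{equation}

Average \eqref{ident} over $t\in[t_0+2\tau,t_0+2\tau+j]$ and let $j\to\infty$. By \eqref{bessel}, the averages of $K_i(t,t-\cdot)$ converge weakly in $L^2(0,2\tau)$ along a subsequence, to limits $k_i$. The time shift in the $K_2$ term is at most $2\tau$ and contributes $O(1/j)$. We obtain
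$$k_3(\ell)=L\int_0^\ell(k_1+k_2-1)\dd w,\qquad\int_0^{2\tau}e^{2L\ell}\big(k_1^2+k_2^2+\tfrac12k_3^2\big)\dd\ell\le m.$$
Let $\chi$ be the symmetric tent function of height one on $J=[2\tau-2/L,2\tau]$, so that $|\chi'|=L$ there. Integration by parts and the Cauchy-Schwarz inequality give
$$\frac1L=\int\chi=\int\Big(\chi(k_1+k_2)+\frac{\chi'k_3}L\Big)\le\int_J\big(|k_1|+|k_2|+|k_3|\big)\le2\sqrt m\,\frac{e^{2-2L\tau}}{\sqrt{2L}}.$$
Thus $m\ge e^{4L\tau-4}/(2L)$.\qed

\section{Stabilization}
In this section $b=0$, so the three coefficients vanish at $(0,\delta_0)$.

\begin{thm}\label{stab}
Let Assumption \ref{A1} hold with $b=0$, and let \eqref{small} hold. Under the feedback of Theorem \ref{main},
$$\limsup_{t\to\infty}\frac1t\log\E|X(t)|^2\le-\gamma$$
and, almost surely,
$$\limsup_{t\to\infty}\frac1t\log\big(|X(t)|^2+\W^2(\Law(X(t)),\delta_0)\big)\le-\gamma.$$
\end{thm}
\noindent{\bf Proof.} The first bound is contained in \eqref{est}. Since $\W^2(\Law(X(t)),\delta_0)=\E^1|X(t)|^2$, the supremum of the second quantity over $[k\tau,(k+1)\tau]$ has expectation $O(e^{-\gamma k\tau})$. Markov's inequality and the Borel-Cantelli lemma finish the proof.\qed

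\medskip
Consider the class of all equations that satisfy Assumption \ref{A1} with given $d$, $L$, $\sigma>0$ and $b=0$. Say that a control \emph{stabilizes} an equation if $\limsup_{t\to\infty}t^{-1}\log\E|X(t)|^2<0$. Let $\tau_{\rm state}$ be the supremum of the delays for which a single state-only feedback stabilizes every equation of the class from every initial value. Let $\tau_{\rm full}$ be the corresponding supremum when any delayed control is allowed, chosen separately for each equation and initial value. We set $\sup\emptyset=0$.

\begin{thm}\label{margin}
With the absolute constant $c=1/(C_*+1)$,
$$\frac cL\log\frac L{\sigma^2}-\frac{\log(2d)}L\le\tau_{\rm state}\le\tau_{\rm full}\le\frac1{4L}\log\Big(1+\frac L{\sigma^2}\Big).$$
In particular, $\liminf_{\sigma\to0}\tau_{\rm state}/\tau_{\rm full}\ge4c$ for all $d$ and $L$.
\end{thm}
\noindent{\bf Proof.} If $\tau>0$ does not exceed the left side, then
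$$\sigma^2\tau<\frac{\sigma^2}Le^{L\tau}\le(2de^{L\tau})^{-C_*}.$$
So \eqref{small} holds for small $\gamma>0$, and Theorem \ref{stab} applies. The middle inequality is clear.

The last inequality is the usual prediction-error obstruction for linear systems; compare \cite{ZX}. With $\bar X=\E^1X$, consider
$$\dd X=\big(L(X+\bar X)+u\big)\dd t+\sigma(X+\bar X)\dd W_1^0,$$
started at a deterministic nonzero point. This equation belongs to the class. For any delayed control, $\bar X(t)$ is the sum of an $\F_{(t-\tau)^+}$-measurable variable and $2\sigma\int_{(t-\tau)^+}^te^{2L(t-s)}\bar X(s)\dd W_1^0$. Hence the continuous function $m(t)=\E|\bar X(t)|^2$ satisfies
$$m(t)\ge4\sigma^2\int_0^{t\wedge\tau}e^{4Ls}m(t-s)\dd s.$$
As $m(0)>0$, it follows that $m$ never vanishes.

Suppose $e^{4L\tau}\ge1+L/\sigma^2$, which means $4\sigma^2\int_0^\tau e^{4Ls}\dd s\ge1$. For $\gamma>0$, the function $\psi(t)=e^{\gamma t}m(t)$ then satisfies $\psi(t)>\min_{[t-\tau,t]}\psi$ for all $t\ge\tau$. So $\psi\ge\min_{[0,\tau]}\psi>0$ everywhere. Since $\gamma$ is arbitrary and $\E|X(t)|^2\ge m(t)$, the control does not stabilize the equation.\qed

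\medskip
The final example shows that linear time-invariant state-only feedback cannot reach this margin, even for one known linear equation.

\begin{expl}\label{lti}\rm
Let $d=1$ and $\sigma>0$, and consider
\begin{equation}\label{ex1}
\dd X=(L\,\E^1X+u)\dd t+\sigma X\,\dd W^0,\qquad u(t)=\int_{[\tau,t]}X(t-s)\,\kappa(\dd s),
\end{equation}
where $\kappa$ is any locally finite signed measure on $[\tau,\infty)$. This covers $-\alpha X(t-\tau)$, distributed delays, and linear dynamic or predictor controllers driven by $X$, all started from zero history. Let $X(0)$ depend only on $\omega^1$, with nonzero mean and variance. We claim that $\int_0^\infty\E|X(t)|^2\dd t<\infty$ implies
\begin{equation}\label{loglog}
L\tau\le4\log\big(2+8\log(1+\sqrt L/\sigma)\big).
\end{equation}

For $a\in\{0,L\}$, let $\varphi_a$ solve $\dot\varphi_a=a\varphi_a+\kappa*\varphi_a$ with $\varphi_a(0)=1$. By variation of constants and It\^o's isometry, as in \cite{AMR}, the second moments of $X-\E^1X$ (for $a=0$) and of $\E^1X$ (for $a=L$) satisfy
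$$m=m(0)\varphi_a^2+\sigma^2\varphi_a^2*m.$$
Integration over $[0,\infty)$ gives $\sigma^2\int_0^\infty\varphi_a^2<1$. Also $\varphi_L=\varphi_0+L\varphi_0*\varphi_L$. In terms of Laplace transforms, the function $\Psi=1-L\hat\varphi_0$ therefore has reciprocal $1+L\hat\varphi_L$. By the Cauchy-Schwarz inequality,
$$\big|\log|\Psi(s)|\big|\le\Lambda:=\log(1+\sqrt L/\sigma),\qquad\operatorname{Re}s\ge L/2.$$
The gradient estimate for harmonic functions gives $|\Psi'/\Psi|\le8\Lambda/L$ on the half-plane $\operatorname{Re}s\ge3L/4$. On this half-plane put
$$\Psi_0(s)=1-\frac Ls,\qquad\Xi=\Psi_0\frac{\Psi'}\Psi-\Psi_0'=\frac{\Psi_0(\Psi-\Psi_0)'-\Psi_0'(\Psi-\Psi_0)}\Psi.$$
Then $|\Xi|\le(8\Lambda+2)/L$ and $\Xi(L)=-1/L$. Since $\varphi_0=1$ on $[0,\tau]$, we have $\Psi-\Psi_0=-L\int_\tau^\infty e^{-st}(\varphi_0(t)-1)\dd t$. So $e^{s\tau}\Xi(s)$ is bounded and analytic on the half-plane. The maximum principle for such functions gives $e^{L\tau}\le e^{3L\tau/4}(8\Lambda+2)$, which is \eqref{loglog}.

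If the delayed conditional mean is available, apply separate linear predictors to $\E^1X$ and $X-\E^1X$, as in Theorem \ref{double}. For any $k>0$ they give responses equal to $e^{at}$ on $[0,\tau]$ and $e^{a\tau-k(t-\tau)}$ afterwards. For large $k$, the renewal equation above then gives exponential stability whenever $2L\tau<\log(1+2L/\sigma^2)$. Among linear time-invariant controllers, losing the law thus lowers the margin from order $\log(1/\sigma)$ to order at most $\log\log(1/\sigma)$.
\end{expl}

\section{Conclusions}
For autonomous, globally Lipschitz, fully actuated MV-SDEs with common noise, state-only feedback is not confined to short delays. With a common clock and random numbers drawn in advance, it gives mean-square boundedness for every delay when the diffusion coefficients are bounded. For weak multiplicative noise it attains the worst-case delay margin of complete information up to an absolute factor. Theorem \ref{double} and Example \ref{lti} quantify two losses that remain.

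The feedback is meant to establish what is possible. Its gains grow exponentially with $L\tau$, and we have not computed $C_*$. When $\sigma^2$ is comparable to $L$, as in the numerical example of \cite{CLY}, Theorem \ref{margin} does not improve their bound. We have not determined the limiting ratio $\tau_{\rm state}/\tau_{\rm full}$, or whether the random numbers can be dispensed with.

\begin{thebibliography}{99}
\bibitem{AM} B. D. O. Anderson and J. B. Moore, Time-varying feedback laws for decentralized control, IEEE Trans. Automat. Control 26 (1981), 1133--1139.
\bibitem{AMR} J. A. D. Appleby, X. Mao and M. Riedle, Geometric Brownian motion with delay: mean square characterisation, Proc. Amer. Math. Soc. 137 (2009), 339--348.
\bibitem{BK} E. Bayraktar and A. D. Kara, Mean-field control with a common hidden state under decentralized observations, arXiv:2606.19639.
\bibitem{CD} R. Carmona and F. Delarue, Probabilistic Theory of Mean Field Games with Applications I--II, Springer, 2018.
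\bibitem{CLY} X. Chen, X. Li and C. Yuan, The delay feedback control for the McKean-Vlasov stochastic differential equations with common noise, arXiv:2311.11703.
\bibitem{Guo} L. Guo, Exploring the capability and limits of the feedback mechanism, arXiv:math/0305011.
\bibitem{Hayes} N. D. Hayes, Roots of the transcendental equation associated with a certain difference-differential equation, J. London Math. Soc. 25 (1950), 226--232.
\bibitem{HM} D. S. Hochbaum and W. Maass, Approximation schemes for covering and packing problems in image processing and VLSI, J. ACM 32 (1985), 130--136.
\bibitem{KK} I. Karafyllis and M. Krstic, Stabilization of nonlinear delay systems using approximate predictors and high-gain observers, arXiv:1307.8040.
\bibitem{KPT} P. P. Khargonekar, K. Poolla and A. Tannenbaum, Robust control of linear time-invariant plants using periodic compensation, IEEE Trans. Automat. Control 30 (1985), 1088--1096.
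\bibitem{KW} M. Krsti\'c and H.-H. Wang, Stability of extremum seeking feedback for general nonlinear dynamic systems, Automatica 36 (2000), 595--601.
\bibitem{LM} X. Li and X. Mao, Stabilisation of highly nonlinear hybrid stochastic differential delay equations by delay feedback control, Automatica 112 (2020), 108657.
\bibitem{MO} A. Manitius and A. W. Olbrot, Finite spectrum assignment problem for systems with delays, IEEE Trans. Automat. Control 24 (1979), 541--552.
\bibitem{MLH} X. Mao, J. Lam and L. Huang, Stabilisation of hybrid stochastic differential equations by delay feedback control, Systems Control Lett. 57 (2008), 927--935.
\bibitem{Miller} D. E. Miller, A new approach to model reference adaptive control, IEEE Trans. Automat. Control 48 (2003), 743--757.
\bibitem{NS} Y. Nesterov and V. Spokoiny, Random gradient-free minimization of convex functions, Found. Comput. Math. 17 (2017), 527--566.
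\bibitem{WHGY} H. Wu, J. Hu, S. Gao and C. Yuan, Stabilization of stochastic McKean-Vlasov equations with feedback control based on discrete-time state observation, SIAM J. Control Optim. 60 (2022), 2884--2901.
\bibitem{XZ} J. Xu and H. Zhang, Exponential stabilization for It\^o stochastic systems with multiple input delays, arXiv:1807.07223.
\bibitem{ZS} G. Zames and N. A. Shneydor, Dither in nonlinear systems, IEEE Trans. Automat. Control 21 (1976), 660--667.
\bibitem{ZX} H. Zhang and J. Xu, Control for It\^o stochastic systems with input delay, IEEE Trans. Automat. Control 62 (2017), 350--365.
\bibitem{ZF} Y. Zhu and E. Fridman, Predictor methods for decentralized control of large-scale systems with input delays, Automatica 116 (2020), 108903.
\end{thebibliography}
\end{document}
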